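# Generative Adversarial Imitation Learning with Feature-Learning Neural Networks: Global Optimality beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial imitation learning (GAIL) trains a policy against a neural network reward. The known global guarantee for its gradient updates keeps that network so close to initialization that it is effectively linear. We prove global optimality when both layers of a two-layer ReLU network are trained and nothing is linearized. We assume concentrability and approximable value functions, and study alternating stochastic gradient updates with weight decay, small input noise, and periodic insertion of random neurons. They return a single policy that is $\varepsilon$-close to the expert under every unit-norm two-layer reward of any width. They use $O(\varepsilon^{-2})$ demonstrations and polynomially many steps and samples. Up to polynomial factors, the width is $\exp(O(\varepsilon^{-2}))$ in every input dimension. For the infinite-width flow with exact value functions, we prove last-iterate convergence without neuron insertion and without any assumption on the environment. We also show that kernel guarantees can be exponentially weaker than ours, and that a standard lattice assumption rules out fully polynomial algorithms.

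## 1 Introduction

Imitation learning seeks a policy that performs as well as an expert, given demonstrations but no reward. GAIL (Ho and Ermon, 2016), which builds on game-theoretic apprenticeship learning (Syed and Schapire, 2007), treats this task as a game. A reward network is trained to separate the expert from the learner, and the learner is trained to remove the separation. The network is there to discover features on which the two differ.

Zhang et al. (2020) asked whether alternating gradient updates solve this nonconvex-nonconcave game globally. They answered positively for very wide two-layer networks confined to a fixed ball around initialization. Such networks discover no features: the reward class is approximately a ball in a fixed kernel space, and the objective is approximately concave in the reward parameter. Two obstacles arise once features move. (i) The reward player faces a nonconcave problem, so the regret bound behind the usual analysis is unavailable. (ii) A random neuron in $\mathbb R^d$ starts near a given useful direction only with probability $e^{-\Omega(d)}$.

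In this paper, we overcome both obstacles. Our criterion is the neural network distance $\mathbb D(\pi)$, the largest advantage of the expert over $\pi$ under a two-layer reward of unit norm. We prove three results.

- Stochastic GAIL at finite width reaches $\mathbb D(\pi)\le\varepsilon$ in polynomially many steps (Theorem 4.4). The reward and the critic are both trained by gradient steps, with no optimization oracle. When the accuracy and the problem constants are fixed, the running time is polynomial in $d$.
- The infinite-width flow converges in the last iterate, for every ratio of the two learning rates (Theorem 4.5).
- A policy can be exponentially close to the expert in a kernel distance while $\mathbb D(\pi)=\Omega(d^{-2})$. Moreover, running time $\mathrm{poly}(d,1/\varepsilon)$ would yield efficient quantum algorithms for lattice problems (Theorem 4.6).

The analysis has two ingredients. For (i), homogeneity takes the place of concavity. Euler's identity yields a potential that decreases in proportion to the squared norm of the reward network, so this network must eventually stay small. For (ii), we show that it cannot stay small while any neuron separates the expert from the learner. A new neuron only needs overlap of order $1/(\varepsilon\sqrt d)$ with a separating one. The rest of its weight vector has a large norm but a small effect on the data, and a nearly monotone quantity shows that it cannot trap gradient ascent.

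**Related works.** The closest work is Zhang et al. (2020), whose actor-critic scheme, concentrability condition, and Kullback-Leibler (KL) potential we build on. Chen et al. (2020) prove generalization bounds for neural rewards and convergence to stationary points. Global guarantees are known for linear-quadratic control (Cai et al., 2019), concave reward problems (Guan et al., 2021), and linear MDPs (Viano et al., 2024). Results for general function approximation (Xu et al., 2024; Zhou et al., 2026) also handle exploration, which we do not. However, they assume that optimization problems over the reward and value classes can be solved. We show that gradient updates on neural networks suffice.

In supervised learning, Chizat and Bach (2018) show that the limit of an infinite-width homogeneous gradient flow is globally optimal if it exists. The last step of our proof of Theorem 4.5 adapts their escape argument, and we prove that the limit exists. Wei et al. (2019) insert random neurons to obtain polynomial convergence time at infinite width. We borrow this device, which is also used in practice (Dohare et al., 2024). Their argument uses neurons inserted close to an optimal one, a fraction exponentially small in $d$. Zhang et al. (2015) observe that a long random vector can mimic a good unit vector on the data, and give special-purpose solvers that are exponential in $\widetilde O(\varepsilon^{-2})$. Lemma 5.1 starts from this observation and controls the whole gradient trajectory that follows. Conserved energies are familiar in bilinear games (Mertikopoulos et al., 2018), and mean-field games have been analyzed using slow transport or Langevin noise (Domingo-Enrich et al., 2020; Lu, 2023). We know of no earlier global guarantee for gradient-trained GAIL in the neural network distance.

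**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$ with $d\ge2$, and $\sigma(z)=\max\{z,0\}$. For a signed measure $\mu$, $\|\mu\|_1$ is the total mass of $|\mu|$. The $L_2(\varrho)$ norm is $\|\cdot\|_{2,\varrho}$. Every polynomial written as $\mathrm{poly}(\cdot)$ has absolute degree and coefficients.

## 2 Background

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with measurable state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$, initial distribution $\rho$, and discount $\gamma\in[0,1)$. Put $H=(1-\gamma)^{-1}$. For a policy $\pi$, write $\pi^s=\pi(\cdot\,|\,s)$, and let $d_\pi$ and $\nu_\pi=d_\pi\otimes\pi$ be its normalized discounted visitation measures. For a bounded reward $r$, define
$$
Q_r^\pi(s,a)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big],\qquad J(\pi;r)=\int r\,\mathrm d\nu_\pi .
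$$
The performance difference lemma (Kakade and Langford, 2002) states that
$$
J(\pi';r)-J(\pi;r)=H\,\mathbb E_{s\sim d_{\pi'}}\langle Q_r^\pi(s,\cdot),\pi'^s-\pi^s\rangle. \tag{2.1}
$$
We use policies $\pi_f(a\,|\,s)\propto e^{f(s,a)}$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Applying (2.1) to all $|r|\le1$ therefore gives
$$
\|\nu_{\pi_f}-\nu_{\pi_{f'}}\|_1\le H\|f-f'\|_\infty. \tag{2.2}
$$

### 2.2 Generative Adversarial Imitation Learning

The expert is an arbitrary policy $\pi_E$ with visitation measures $d_E$ and $\nu_E$. We observe $N_E$ independent samples from $\nu_E$, with empirical measure $\bar\nu_E$. Given rewards $r_W$ and a penalty $M$, GAIL is the problem
$$
\min_\pi\sup_W\;J(\pi_E;r_W)-J(\pi;r_W)-\lambda M(W). \tag{2.3}
$$
Following Chen et al. (2020), we evaluate a policy by its distance to the expert over a reward class $\mathcal R$,
$$
\mathbb D(\pi)=\sup_{r\in\mathcal R}\;J(\pi_E;r)-J(\pi;r).
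$$

## 3 Algorithm

### 3.1 Parameterization with Neural Networks

Each pair $(s,a)$ is encoded by an input $x(s,a)\in\mathbb B$. Through this map, we regard functions on $\mathbb B$ as functions of $(s,a)$, and visitation measures as measures on $\mathbb B$. A network is a finite list $W=(b_l,w_l)_l$ of neurons in $\mathbb R\times\mathbb R^d$, with
$$
u_W(x)=\sum_l b_l\,\sigma(w_l^\top x),\qquad M(W)=\tfrac12\|W\|^2 .
$$
On $\mathbb B$, the function $u_W$ is bounded by $M(W)$ and is $M(W)$-Lipschitz. We take $r_W=u_W$ and
$$
\mathcal R=\{u_W:\ M(W)\le1,\ W\text{ of any width}\}.
$$
Up to closure, this is the unit ball of the variation norm (Bach, 2017).

For a signed measure $\mu$ on $\mathbb B$, define
$$
G_\mu(w)=\int\sigma(w^\top x)\,\mathrm d\mu,\qquad g_\mu(w)=\int x\,\mathbf 1\{w^\top x>0\}\,\mathrm d\mu,
$$
$$
\Gamma(\mu)=\max_{\|w\|\le1}|G_\mu(w)|,\qquad \|\mu\|_*=\sup_w\|g_\mu(w)\|.
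$$
Since $G_\mu(w)=w^\top g_\mu(w)$, these seminorms satisfy $\Gamma(\mu)\le\|\mu\|_*\le\|\mu\|_1$. The backpropagation gradient of $W\mapsto\int u_W\,\mathrm d\mu$ is the vector $\nabla_\mu(W)$ with blocks $(G_\mu(w_l),\,b_lg_\mu(w_l))$. Directly from the definitions,
$$
W^\top\nabla_\mu(W)=2\int u_W\,\mathrm d\mu,\qquad \|\nabla_\mu(W)\|\le\|\mu\|_*\|W\|,\qquad \Big|\int u_W\,\mathrm d\mu\Big|\le\Gamma(\mu)M(W). \tag{3.1}
$$
The last bound is attained by one neuron, so $\mathbb D(\pi)=\Gamma(\nu_E-\nu_\pi)$. By homogeneity, the supremum in (2.3) is zero if $\mathbb D(\pi)\le\lambda$ and infinite otherwise. Thus the global solutions of (2.3) are exactly the policies with $\mathbb D(\pi)\le\lambda$.

### 3.2 GAIL with Alternating Updates

The reward and the critic are trained with the same three operations.

1. A *gradient step* with weight decay $\bar\lambda$ is $\mathrm{Step}(W;\mu,\bar\lambda)=(1-\eta\bar\lambda)W+\eta\nabla_\mu(W)$.
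2. A *renewal* appends $m$ neurons $(0,\alpha v_l)$, where the $v_l$ are independent uniform unit vectors. It does not change $u_W$.
3. *Instance noise* (Sønderby et al., 2017) replaces each minibatch input $x$ by $\tilde x=(1-\varsigma)x+\varsigma U$, with $U$ independent and uniform on $\mathbb B$.

Let $\mathsf S\nu$ be the law of $\tilde x$ when $x\sim\nu$. The map $\mathsf S$ does not increase $\|\cdot\|_1$ distances, and $\Gamma(\mathsf S\nu-\nu)\le2\varsigma$ for every probability measure $\nu$.

**Actor Step.** Write $\pi_k=\pi_{f_k}$, $\nu_k=\nu_{\pi_k}$, $r_k=u_{W_k}$, and $M_k=M(W_k)$. Draw $N$ independent inputs from each of $\mathsf S\bar\nu_E$ and $\mathsf S\nu_k$. Let $\hat\mu_k$ be the difference of their empirical measures, whose conditional mean is $\mu_k=\mathsf S\bar\nu_E-\mathsf S\nu_k$. Given an estimate $q_k$ of $Q_{r_k}^{\pi_k}$, update
$$
f_{k+1}=f_k+\eta q_k,\qquad W_{k+1}=\mathrm{Step}(W_k;\hat\mu_k,\lambda). \tag{3.2}
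$$
The first update is natural policy gradient in its softmax form (Agarwal et al., 2021). It is implemented by appending the critic's rescaled neurons to the policy network. As in Zhang et al. (2020), each player takes one step from $(\pi_k,W_k)$ with the same stepsize.

**Critic Step.** The critic samples from $\varrho_\pi$, which may be chosen as either $\nu_\pi$ or $d_\pi\otimes\mathrm{Unif}(\mathcal A)$. It fits a network $\Omega_k$ to Monte Carlo returns of the normalized reward $r_k/M_k\in\mathcal R$, using gradient steps on the squared loss (Algorithm 2 in §B). We set $q_k=M_ku_{\Omega_k}$.

**Algorithm 1 (GAIL).** Start from $f_0=0$ and an empty reward network. Repeat the following *epoch*.

1. Discard any subset of the reward neurons, and then perform a renewal.
2. For $\tau$ consecutive indices $k$, compute $q_k$ and apply (3.2).
3. If $\eta\sum_kM_k\le\theta$, where the sum is over this epoch, return the current policy.

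The rule for discarding neurons is arbitrary. In particular, one may keep all of them.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1 (Concentrability).** There is $C_h\ge1$ such that every policy $\pi$ produced by Algorithm 1 satisfies
$$
\Big\|\frac{\mathrm d\nu_E}{\mathrm d\varrho_\pi}\Big\|_{2,\varrho_\pi}+\Big\|\frac{\mathrm d(d_E\otimes\pi)}{\mathrm d\varrho_\pi}\Big\|_{2,\varrho_\pi}\le C_h .
$$

For $\varrho_\pi=\nu_\pi$, this is the first condition in Assumption 4.1(b) of Zhang et al. (2020). For uniform actions, it holds for all policies with $C_h=2\sqrt{|\mathcal A|HC_0}$ whenever $\mathrm dd_E/\mathrm d\rho\le C_0$, because $d_\pi\ge\rho/H$.

**Assumption 4.2 (Approximability).** There are $B\ge1$ and $\varepsilon_{\rm app}\ge0$ with the following property. For every policy $\pi$ and every $r\in\mathcal R$, some network $\Omega^*$ satisfies $M(\Omega^*)\le B$ and $\|u_{\Omega^*}-Q_r^\pi\|_{2,\varrho_\pi}\le\varepsilon_{\rm app}$.

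For example, suppose that $P(\cdot\,|\,s,a)=\int\sigma(w^\top x(s,a))\,\Psi(\mathrm dw,\cdot)$, where $\Psi$ is a signed measure on unit vectors and next states with $\|\Psi\|_1\le B$. Then $Q_r^\pi$ is a mixture of unit neurons of total weight at most $(1-\gamma)+\gamma B\le B$. Discretizing the sphere gives Assumption 4.2 for every $\varepsilon_{\rm app}>0$. This is a linear MDP whose feature directions are unknown.

### 4.2 Global Optimality and Convergence

Fix $\varepsilon,\delta\in(0,1)$ and let $n=dHBC_h\log(2|\mathcal A|)/\varepsilon$. With an absolute constant $C$ specified below, set
$$
\begin{gathered}
\lambda=\frac{\varepsilon}{20},\qquad \varepsilon_Q=\frac{\lambda}{10HC_h},\qquad \lambda_Q=\frac{\varepsilon_Q^2}{200B},\qquad R=\frac{128B}{\varepsilon_Q},\qquad \varsigma=\frac{\varepsilon_Q\lambda_Q}{8},\\
p=\tfrac16e^{-\min\{2R^2,\ d\log(6R)\}},\qquad \Lambda=\log\frac1p+C\log\frac n\delta,\qquad m=\lceil\Lambda/p\rceil,\qquad \alpha=e^{-\Lambda},\\
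\zeta=\frac{\lambda_Q^2}{128\Lambda\sqrt d},\qquad \kappa=\frac{4\sqrt d}{\varsigma\lambda_Q},\qquad \bar\Phi=H\log|\mathcal A|+1,\qquad \eta=\frac{\zeta}{\kappa H\bar\Phi},\\
\tau=\Big\lceil\frac{4\Lambda}{\eta\lambda_Q}\Big\rceil,\qquad L=\eta\tau,\qquad \theta=\frac{\lambda_Q\zeta}{4H},\qquad \zeta_0=\frac{\theta\sqrt{\lambda_Q}}{4L}.
\end{gathered}\tag{4.1}
$$
Here $\lambda_Q$ is the critic's weight decay, and $\zeta_0$ is the accuracy required of a minibatch. Let $N$ be the least positive integer with $14\lambda_Q^{-1}\sqrt{(d\log(N+1)+\Lambda)/N}\le\zeta_0$. The numbers of critic and actor epochs will be bounded by
$$
E_Q=1+2L/\theta^2,\qquad E_A=1+4\bar\Phi/(\lambda\theta).
$$

Except for $p$, $m$, and $\alpha$, these quantities and their reciprocals are at most $\mathrm{poly}(n,\Lambda)$. Moreover, $m\alpha^2\le2\Lambda e^{-\Lambda}$ and $e^{\Lambda}\ge(n/\delta)^{C/2}e^{\Lambda/2}$. We can therefore fix $C$ so large that
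$$
3\sqrt d\le e^\Lambda,\qquad \lambda_Q^{-1}<e^{2\Lambda},\qquad m\alpha^2\le\frac{\theta^2}{4L}\le\lambda\theta,\qquad 3(\tau+1)^2E_QE_Ae^{-\Lambda}\le\frac\delta2. \tag{4.2}
$$
Note that $\Lambda\le\mathrm{poly}(n,\log(1/\delta))$ and $4\Lambda/\lambda_Q\le L\le5\Lambda/\lambda_Q$.

**Proposition 4.3 (Global Optimality of the Critic).** Let Assumption 4.2 hold with $\varepsilon_{\rm app}\le\varepsilon_Q/16$. Fix $\pi$ and $r\in\mathcal R$. With probability at least $1-(\tau+1)E_Qe^{-\Lambda}$, Algorithm 2 stops within $E_Q$ epochs, and its output satisfies
$$
M(\Omega)\le1/\lambda_Q,\qquad \|u_\Omega-Q_r^\pi\|_{2,\varrho_\pi}\le\varepsilon_Q .
$$

*Proof.* The proof is in §B. ∎

**Theorem 4.4 (Global Optimality of GAIL).** Let Assumptions 4.1 and 4.2 hold with $\varepsilon_{\rm app}\le\varepsilon/(3200HC_h)$. Suppose that $N_E\ge C'\varepsilon^{-2}\log(2/\delta)$ for a large enough absolute constant $C'$. With probability at least $1-\delta$, Algorithm 1 with parameters (4.1) returns a policy $\hat\pi$ such that
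$$
\mathbb D(\hat\pi)\le\varepsilon .
$$
On this event, the total number of gradient steps and rollouts, including those of the critic, is $\mathrm{poly}(n,\log(1/\delta))$. Every network has width at most
$$
\mathrm{poly}\big(n,\log(1/\delta)\big)\cdot\exp\Big(O\Big(\min\Big\{\frac{B^2H^2C_h^2}{\varepsilon^2},\ d\log\frac{2BHC_h}{\varepsilon}\Big\}\Big)\Big).
$$

*Proof.* The proof is in §5. ∎

The output is one Markov policy, and the input distribution is arbitrary. For fixed $B,H,C_h,\varepsilon$, the running time is polynomial in $d$. For fixed $d$, it is polynomial in the other parameters. The order $\varepsilon^{-2}$ of the number of demonstrations is optimal, since estimating a Bernoulli mean is a special case with one state. The polynomial degrees are large, and we have not optimized them.

Renewal serves to obtain quantitative bounds. The next result shows that convergence at infinite width does not need it. Consider neurons with $b=\iota\|w\|$, where $\iota\in\{\pm1\}$, a relation that gradient flow preserves. Let $(\iota,w_0)$ have law $\chi$ on $\{\pm1\}\times\mathbb S^{d-1}$. With exact expectations and value functions, the continuous-time counterpart of (3.2) is
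$$
\begin{gathered}
\partial_tf_t=\beta\,Q_{r_t}^{\pi_t},\qquad \partial_tw_t=\iota\|w_t\|\,g_{\mu_t}(w_t)-\lambda w_t,\qquad f_0=0,\\
\pi_t=\pi_{f_t},\qquad r_t(x)=\int\iota\|w_t\|\,\sigma(w_t^\top x)\,\mathrm d\chi,\qquad \mu_t=\mathsf S\nu_E-\mathsf S\nu_{\pi_t}.
\end{gathered}\tag{4.3}
$$
Here $\beta$ is the ratio of the learning rates, and (4.1) is not imposed.

**Theorem 4.5 (Last-Iterate Convergence without Renewal).** Consider any MDP and expert, any $\beta>0$ and $\varsigma\in(0,1)$, and any $\lambda>4\varsigma$. Let $\chi$ have full support. Then (4.3) has a unique global solution, $f_t$ converges uniformly, and the limiting policy satisfies
$$
\mathbb D(\pi_\infty)\le\lambda+4\varsigma .
$$
If $\pi_t^{(m)}$ solves (4.3) with $\chi$ replaced by the empirical measure of $m$ independent draws, then almost surely $\lim_{t\to\infty}\lim_{m\to\infty}\mathbb D(\pi_t^{(m)})=\mathbb D(\pi_\infty)$.

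*Proof.* The proof is in §D.1. ∎

The limit thus solves (2.3) globally, up to the arbitrarily small term $4\varsigma$.

### 4.3 Lower Bounds

**Theorem 4.6 (Separation and Hardness).** There is an absolute $c>0$ such that, for all large $d$, there are an MDP with inputs in $\mathbb R^{d+1}$ and experts $\{\pi_v\}_{v\in\mathbb S^{d-1}}$ with the following properties. Assumptions 4.1 and 4.2 hold for all policies with $H=B=1$, $C_h=3$, and $\varepsilon_{\rm app}=0$, and:

(a) For every positive semidefinite kernel $\mathcal K$ with $\mathcal K(x,x)\le1$, there is an expert $\pi_v$ such that the uniform policy has distance at most $e^{-cd}$ over the unit ball of the kernel space, while $\mathbb D>cd^{-2}$.

(b) Suppose that a $\mathrm{poly}(d)$-time algorithm, for every $v$, outputs with probability at least $2/3$ a $\mathrm{poly}(d)$-time samplable policy with $\mathbb D\le cd^{-2}$. Then the lattice problem GapSVP can be approximated within polynomial factors in quantum polynomial time.

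*Proof.* The proof is in §D.2. ∎

Part (a) applies to the tangent kernel used by Zhang et al. (2020). It follows the separation of kernel and feature-learning metrics by Domingo-Enrich and Mroueh (2021). Part (b) uses periodic functions in the manner of Song et al. (2021). It shows that some superpolynomial factor is needed in Theorem 4.4. It does not show that our exponent $\varepsilon^{-2}$ is optimal.

## 5 Proof of Main Results

We prove Theorem 4.4 from three lemmas. Call a signed measure $\mu$ *$\kappa$-regular* if
$$
|\mu|\big(\{x:|w^\top x|\le y\}\big)\le\kappa y/\|w\|\qquad\text{for all }w\ne0,\ y\ge0 .
$$
The projection of $U$ onto any unit vector has density at most $\sqrt d$. Hence $\mathsf S\nu$ is $(2\sqrt d/\varsigma)$-regular for every probability measure $\nu$.

The first lemma shows that a useful neuron anywhere on the sphere causes a dimension-free fraction of new neurons to grow.

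**Lemma 5.1 (Amplification).** Let $\bar\lambda\in\{\lambda,\lambda_Q\}$. Suppose that $\mu$ is $\kappa$-regular, $\|\mu\|_1\le2$, and
$$
\Gamma(\mu)\ge16\max\{\bar\lambda,\ \|\mu\|_1/R\}.
$$
There is a set $\mathcal G$ of unit vectors, depending only on $\mu$ and of uniform measure at least $p$, with the following property. Take any $v\in\mathcal G$ and any signed measures with $\|\hat\mu_k-\mu\|_*\le\zeta$ for $0\le k<\tau$. The neuron started at $(0,\alpha v)$ and updated by $\mathrm{Step}(\cdot\,;\hat\mu_k,\bar\lambda)$ satisfies $\|w_k\|\ge|b_k|\ge e^\Lambda$ for $\tau/2\le k\le\tau$.

*Proof.* The proof is in §A.1. ∎

The lemma holds for every such sequence $\hat\mu_k$, so the sequence may depend on the neuron itself. The second lemma controls sampling.

**Lemma 5.2 (Sampling).** (a) Let $(y_i,x_i)_{i\le N}$ be i.i.d. with $|y_i|\le Y$ and $x_i\in\mathbb B$, and let $\hat\mu=N^{-1}\sum_iy_i\delta_{x_i}$. With probability at least $1-e^{-\Lambda}$,
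$$
\|\hat\mu-\mathbb E\hat\mu\|_*\le7Y\sqrt{(d\log(N+1)+\Lambda)/N}.
$$
(b) For $N_E$ as in Theorem 4.4, we have $\Gamma(\bar\nu_E-\nu_E)\le\lambda/10$ with probability at least $1-\delta/2$.

*Proof.* The proof is in §C.1. ∎

The third lemma concerns the potential
$$
\Phi_k=H\,\mathbb E_{s\sim d_E}\mathrm{KL}(\pi_E^s\,\|\,\pi_k^s)+M_k/2 .
$$

**Lemma 5.3 (Dissipation).** Let Assumption 4.1 and the event in Lemma 5.2(b) hold. Suppose that $\Phi_k\le\bar\Phi$, that $\|\hat\mu_k-\mu_k\|_*\le\zeta_0$, and that $\Omega_k$ satisfies the conclusion of Proposition 4.3. Then the update (3.2) gives
$$
\Phi_{k+1}\le\Phi_k-\eta\lambda M_k/2 .
$$

*Proof.* The proof is in §C.2. ∎

Condition on demonstrations for which the event in Lemma 5.2(b) holds. We declare a *failure* in any of the following cases.

- A critic call violates the conclusion of Proposition 4.3.
- An actor minibatch has $\|\hat\mu_k-\mu_k\|_*>\zeta_0$. Applying Lemma 5.2(a) to its two halves bounds the conditional probability by $2e^{-\Lambda}$.
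- An epoch starts at $k_0$, the measure $\mu_{k_0}$ satisfies the hypotheses of Lemma 5.1 with $\bar\lambda=\lambda$, and no new direction lies in $\mathcal G$. Since $\mu_{k_0}$ is determined before the renewal, the conditional probability is at most $(1-p)^m\le e^{-\Lambda}$.

**Upper bound on the number of epochs.** Consider the run up to its first failure. Initially, $\Phi\le H\log|\mathcal A|$. Discarding neurons does not increase $\Phi$, and a renewal increases it by $m\alpha^2/4\le\lambda\theta/4$. By Lemma 5.3, the steps of an epoch that does not stop decrease it by more than $\lambda\theta/2$.

By induction, $\Phi\le\bar\Phi$ throughout, and each such epoch has a net decrease of at least $\lambda\theta/4$. Since $\Phi\ge0$, at most $E_A$ epochs are started. A union bound and (4.2) show that a failure occurs with probability at most $\delta/2$. From now on, assume that none occurs.

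There are then at most $\tau E_A$ actor steps and $\tau^2E_AE_Q$ critic steps, each using $O(N)$ rollouts. There are polynomially many renewals, each creating $m$ neurons. This proves the bounds on steps, rollouts, and width.

**Upper bound on the final distance.** Let the last epoch start at $k_0$. We have $\|q_k\|_\infty\le M_k/\lambda_Q$, so the stopping rule and (2.2) give
$$
\|\nu_k-\nu_{k_0}\|_1\le H\theta/\lambda_Q=\zeta/4\qquad(k_0\le k\le k_0+\tau). \tag{5.1}
$$
Consequently, $\|\hat\mu_k-\mu_{k_0}\|_*\le\zeta_0+\zeta/4\le\zeta$ throughout the epoch. Also, $\mu_{k_0}$ is $\kappa$-regular, $\|\mu_{k_0}\|_1\le2$, and $2/R\le\lambda$.

Suppose that $\Gamma(\mu_{k_0})\ge16\lambda$. Then Lemma 5.1 applies to one of the new neurons, so $M_k\ge1$ for at least $\lfloor\tau/2\rfloor$ steps. This gives $\eta\sum_kM_k\ge L/2-\eta>\theta$, which contradicts the stopping rule. Hence $\Gamma(\mu_{k_0})<16\lambda$. Adding the errors from instance noise, the demonstrations, and (5.1), we obtain
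$$
\mathbb D(\hat\pi)\le16\lambda+4\varsigma+\lambda/10+\zeta/4\le\varepsilon .
$$
This proves Theorem 4.4. ∎

## A Neural Networks

We first record three elementary facts. Part (b) is a discrete, one-sided form of the balancedness of homogeneous networks (Du et al., 2018).

**Lemma A.1.** (a) If $\mu$ is $\kappa$-regular and $w\ne0$, then
$$
|G_\mu(w+\Delta)-G_\mu(w)-g_\mu(w)^\top\Delta|\le\frac{\kappa\|\Delta\|^2}{\|w\|},\qquad \|g_\mu(w+\Delta)-g_\mu(w)\|\le\frac{\kappa\|\Delta\|}{\|w\|}.
$$
(b) If $\|\mu\|_*\le3$, $\bar\lambda\le1$, and $\eta\le1/8$, then $\mathrm{Step}(\cdot\,;\mu,\bar\lambda)$ preserves the property that $w\ne0$ and $|b|\le\|w\|$.

(c) Networks of equal width satisfy $\|u_W-u_{W'}\|_\infty\le\max\{\|W\|,\|W'\|\}\,\|W-W'\|$.

*Proof.* (a) Both integrands vanish unless $|w^\top x|\le\|\Delta\|$. On that set they are bounded by $\|\Delta\|$ and $1$, respectively.

(b) Put $h=\eta/(1-\eta\bar\lambda)$ and $g=g_\mu(w)$, so that $h\|g\|<1$. Up to a positive factor, the new neuron is $b'=b+hw^\top g$, $w'=w+hbg$. Thus $w'\ne0$, and
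$$
b'^2-\|w'\|^2=b^2-\|w\|^2+h^2\big((w^\top g)^2-b^2\|g\|^2\big)\le(b^2-\|w\|^2)(1-h^2\|g\|^2)\le0 .
$$

(c) Along the segment $W_t$ from $W$ to $W'$, the derivative of $u_{W_t}(x)$ is almost everywhere at most $\|W_t\|\,\|W'-W\|$ in absolute value. ∎

### A.1 Proof of Lemma 5.1

Write $G=G_\mu$, $g=g_\mu$, and $\Gamma=\Gamma(\mu)$. Negating all the measures negates $b_k$ and leaves $w_k$ unchanged. We may therefore assume that $G(w^*)=\Gamma$ for a unit vector $w^*$.

**The good directions.** Let $K(\xi)=\int|\xi^\top x|\,\mathrm d|\mu|$, and define
$$
\mathcal G=\Big\{\frac{w^*+\xi}{\|w^*+\xi\|}:\ \xi\perp w^*,\ \|\xi\|\le2\sqrt d,\ K(\xi)\le\frac{4\|\mu\|_1}{R}\Big\}.
$$
Decompose a standard Gaussian vector as $Zw^*+\xi'$ with $\xi'\perp w^*$. By Markov's inequality, each of the events $\|\xi'\|>2\sqrt d$ and $K(\xi')>4\|\mu\|_1$ has probability at most $1/4$. Independently, $Z\ge R$ has probability at least $e^{-(R+1)^2/2}/\sqrt{2\pi}$. Taking $\xi=\xi'/Z$ shows that $\mathcal G$ has measure at least $e^{-2R^2}/6$.

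The set $\mathcal G$ also contains every unit vector within distance $1/(2R)$ of $w^*$, since then $\|\xi\|\le1/R$. The sphere can be covered by $(6R)^d$ such caps, so the measure is also at least $(6R)^{-d}$. It is therefore at least $p$.

**Rescaling.** Fix $v\in\mathcal G$, its vector $\xi$, and $K=K(\xi)\le\Gamma/4$. Divide the $k$-th iterate by $\alpha(1-\eta\bar\lambda)^k/\|w^*+\xi\|$. By homogeneity, the rescaled iterates satisfy $b_0=0$, $w_0=w^*+\xi$, and
$$
b_{k+1}=b_k+hG_{\hat\mu_k}(w_k),\qquad w_{k+1}=w_k+hb_kg_{\hat\mu_k}(w_k),\qquad h=\frac{\eta}{1-\eta\bar\lambda}\le2\eta .
$$
Lemma A.1(b) gives $|b_k|\le\|w_k\|$. Hence the step length $\Delta_k=\|w_{k+1}-w_k\|$ is at most $3h\|w_k\|$. Define
$$
\ell_k=1+\sum_{j<k}\Delta_j,\qquad \psi_k=\frac{G(w_k)-K}{\ell_k}.
$$
Then $\|w_k-\xi\|\le\ell_k\le\|w_0\|(1+3h)^k$. Since $\|w_0\|\le3\sqrt d\le e^\Lambda$,
$$
\log\ell_k\le\Lambda+6L\le31\Lambda/\lambda_Q\qquad(k\le\tau). \tag{A.1}
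$$

**The gradient cannot become small.** For *every* $w$, we have $|\xi^\top g(w)|\le K$. Combining this with $w^\top g(w)=G(w)$ yields
$$
\|g(w_k)\|\ge\frac{(w_k-\xi)^\top g(w_k)}{\ell_k}\ge\psi_k . \tag{A.2}
$$
The possibly large norm of $\xi$ does not appear in this bound. Initially, $G(w_0)\ge\Gamma-K$, so $\psi_0\ge\Gamma-2K\ge8\bar\lambda$.

We prove by induction that
$$
b_k\ge0,\qquad \psi_k\ge\psi_0-8\zeta\log\ell_k . \tag{A.3}
$$
Assume (A.3) at an index $k<\tau$. By (A.1) and the choice of $\zeta$, it implies $\psi_k\ge8\bar\lambda-2\lambda_Q\ge6\bar\lambda$. The step $w_{k+1}-w_k$ is a nonnegative multiple of a vector within $\zeta$ of $g(w_k)$. Thus (A.2) gives
$$
g(w_k)^\top(w_{k+1}-w_k)\ge(\psi_k-2\zeta)\Delta_k .
$$
The remainder in Lemma A.1(a) is at most $3h\kappa\Delta_k\le6\zeta\Delta_k$. Therefore $G(w_{k+1})-K\ge\psi_k\ell_k+(\psi_k-8\zeta)\Delta_k$, and
$$
\psi_{k+1}\ge\psi_k-8\zeta\frac{\Delta_k}{\ell_{k+1}}\ge\psi_k-8\zeta\log\frac{\ell_{k+1}}{\ell_k}.
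$$
Moreover, $\|w_k\|\le\ell_k+2\sqrt d\le3\sqrt d\,\ell_k$, so
$$
G_{\hat\mu_k}(w_k)\ge\psi_k\ell_k-\zeta\|w_k\|\ge5\bar\lambda\ell_k .
$$
In particular, $b_{k+1}\ge0$, which completes the induction.

**Growth.** The last display and $\|g_{\hat\mu_k}(w_k)\|\ge\psi_k-\zeta\ge5\bar\lambda$ show that
$$
b_{k+1}\ge b_k+5\bar\lambda h\,\ell_k,\qquad \ell_{k+1}\ge\ell_k+5\bar\lambda h\,b_k .
$$
Comparison with the linear recursion started at $(0,1)$ gives
$$
b_k\ge\tfrac12\big((1+5\bar\lambda h)^k-(1-5\bar\lambda h)^k\big)\ge\tfrac12\big((1+5\bar\lambda h)^k-1\big).
$$
We now undo the rescaling. We have $(1-\eta\bar\lambda)(1+5\bar\lambda h)=1+4\eta\bar\lambda\ge e^{2\eta\bar\lambda}$ and $\alpha/\|w^*+\xi\|\ge e^{-2\Lambda}$. For $k\ge\tau/2$, the original output weight is therefore at least
$$
\tfrac12e^{-2\Lambda}\big(e^{L\bar\lambda}-1\big)\ge\sinh(2\Lambda)\ge e^\Lambda .\qquad∎
$$

## B Neural Policy Evaluation

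Fix $\pi$ and $r\in\mathcal R$, and write $Q=Q_r^\pi$. To draw a labeled sample, take $(s,a)\sim\varrho_\pi$ and continue with $\pi$ for $T$ steps, where $\mathbb P(T=t)=(1-\gamma)\gamma^t$. Set $Y=r(s_T,a_T)$. Then $|Y|\le1$ and $\mathbb E[Y\,|\,s,a]=Q(s,a)$. Let $\tilde x$ be the noisy version of $x(s,a)$.

**Algorithm 2 (Critic).** Start from an empty network $\Omega$. Repeat the following epoch.

1. Perform a renewal.
2. Repeat $\tau$ times: draw $N$ new labeled samples, form $\hat\mu=N^{-1}\sum_i(Y_i-u_\Omega(\tilde x_i))\delta_{\tilde x_i}$, and replace $\Omega$ by $\mathrm{Step}(\Omega;\hat\mu,\lambda_Q)$.
3. If the lengths of these $\tau$ steps sum to at most $\theta$, return $\Omega$.

Step 2 is ordinary minibatch gradient descent on the squared loss with weight decay.

### B.1 Proof of Proposition 4.3

Define
$$
\mathcal E(\Omega)^2=\mathbb E\big(Q(s,a)-u_\Omega(\tilde x)\big)^2,\qquad F(\Omega)=\tfrac12\mathcal E(\Omega)^2+\lambda_QM(\Omega).
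$$
The conditional mean of $\hat\mu$ is $\mu_\Omega=\mathbb E[(Q(s,a)-u_\Omega(\tilde x))\delta_{\tilde x}]$, and $\nabla F(\Omega)=\lambda_Q\Omega-\nabla_{\mu_\Omega}(\Omega)$.

Suppose that $F(\Omega)\le1$. Then $M(\Omega)\le1/\lambda_Q$, and all residuals are bounded by $2/\lambda_Q$. It follows that $\mu_\Omega$ is $\kappa$-regular, and we also have $\|\mu_\Omega\|_1\le\mathcal E(\Omega)\le2$.

We say that a minibatch fails if $\|\hat\mu-\mu_\Omega\|_*>\zeta_0$. A renewal fails if $\mu_\Omega$ satisfies the hypotheses of Lemma 5.1 with $\bar\lambda=\lambda_Q$ and no new direction lies in $\mathcal G$. Note that a renewal does not change $\mu_\Omega$. While $F\le1$, each kind of failure has conditional probability at most $e^{-\Lambda}$. Consider the run up to its first failure.

**Descent.** Let $F(\Omega)\le1$. The next step is $\Delta=-\eta(\nabla F(\Omega)+z)$, where $\|z\|\le\zeta_0\|\Omega\|$. It satisfies $\|\Delta\|\le4\eta\|\Omega\|\le\|\Omega\|$. Expanding the square,
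$$
F(\Omega+\Delta)-F(\Omega)=-\int(u_{\Omega+\Delta}-u_\Omega)\,\mathrm d\mu_\Omega+\tfrac12\mathbb E(u_{\Omega+\Delta}-u_\Omega)^2+\lambda_Q\Omega^\top\Delta+\tfrac{\lambda_Q}2\|\Delta\|^2 .
$$
By Lemma A.1(a) and (b), a neuron moved by $(\Delta_b,\Delta_w)$ contributes to the first term a nonlinear remainder of at most $\kappa\|\Delta_w\|^2+2|\Delta_b|\|\Delta_w\|$. By Lemma A.1(c), the second term is at most $4\|\Delta\|^2/\lambda_Q\le\kappa\|\Delta\|^2$. Hence
$$
F(\Omega+\Delta)-F(\Omega)\le\nabla F^\top\Delta+3\kappa\|\Delta\|^2\le-\frac{\|\Delta\|^2}{2\eta}+\eta\|z\|^2\le-\frac{\|\Delta\|^2}{2\eta}+\frac{\eta\theta^2}{8L^2}.
$$
The second inequality uses $|z^\top\Delta|\le\|\Delta\|^2/(4\eta)+\eta\|z\|^2$ and $3\kappa\eta\le1/4$.

Over one epoch, the positive terms sum to $\theta^2/(8L)$. By (4.2), the renewal adds at most the same amount. If the epoch does not stop, the Cauchy-Schwarz inequality gives $\sum\|\Delta\|^2/(2\eta)\ge\theta^2/(2L)$, so $F$ has a net decrease of at least $\theta^2/(4L)$.

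Initially $F\le1/2$. By induction, $F\le1$ throughout, and at most $E_Q$ epochs are started. The probability of any failure is thus at most $(\tau+1)E_Qe^{-\Lambda}$. Assume that none occurs.

**The last epoch.** Denote its iterates after the renewal by $\Omega^0,\dots,\Omega^\tau$. By Lemma A.1(c), any two of the functions $u_{\Omega^j}$ differ uniformly by at most $\theta\sqrt{2/\lambda_Q}\le\zeta/2$. Every minibatch of the epoch is therefore within $\zeta$ of $\mu_{\Omega^0}$ in $\|\cdot\|_*$. Since $M(\Omega^\tau)\le1/\lambda_Q<e^{2\Lambda}$, Lemma 5.1 forces
$$
\Gamma(\mu_{\Omega^0})\le16\lambda_Q+16\,\mathcal E(\Omega^0)/R .
$$
Choose an iterate $\Omega=\Omega^j$ whose step has length at most $\theta/\tau$, and write $\mathcal E=\mathcal E(\Omega)$. Then
$$
\Gamma(\mu_\Omega)\le17\lambda_Q+16\,\mathcal E/R,\qquad \|\nabla F(\Omega)\|\le\theta/L+\zeta_0\|\Omega\|.
$$
By (3.1),
$$
-\int u_\Omega\,\mathrm d\mu_\Omega\le\tfrac12\Omega^\top\nabla F(\Omega)\le\frac{\theta\|\Omega\|}{2L}+\frac{\zeta_0}{\lambda_Q}\le\lambda_Q .
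$$
With $\Omega^*$ from Assumption 4.2, we obtain
$$
\begin{aligned}
\mathcal E^2&=\mathbb E\big[(Q-u_\Omega(\tilde x))(Q-u_{\Omega^*}(\tilde x))\big]+\int u_{\Omega^*}\,\mathrm d\mu_\Omega-\int u_\Omega\,\mathrm d\mu_\Omega\\
&\le\mathcal E\,(\varepsilon_{\rm app}+2\varsigma B)+B\,(17\lambda_Q+16\,\mathcal E/R)+\lambda_Q\\
&\le\mathcal E\,\varepsilon_Q/4+\varepsilon_Q^2/8 .
\end{aligned}
$$
Thus $\mathcal E\le\varepsilon_Q/2$. Passing to $\Omega^\tau$ costs at most $\zeta/2$, and removing the instance noise costs at most $2\varsigma/\lambda_Q=\varepsilon_Q/4$. The total error is at most $\varepsilon_Q$. ∎

## C Proofs of Auxiliary Results

### C.1 Proof of Lemma 5.2

(a) By symmetrization, the expected error is at most
$$
\frac2N\,\mathbb E\sup_w\Big\|\sum_i\epsilon_iy_ix_i\mathbf 1\{w^\top x_i>0\}\Big\|,
$$
where the $\epsilon_i$ are independent random signs. By Sauer's lemma, the indicators take at most $(N+1)^d$ patterns. For a fixed pattern, the norm has mean at most $Y\sqrt N$. By bounded differences, it is sub-Gaussian with variance proxy $NY^2$. The expected error is therefore at most $2Y(1+\sqrt{2d\log(N+1)})/\sqrt N$. McDiarmid's inequality adds $Y\sqrt{2\Lambda/N}$ at confidence $1-e^{-\Lambda}$, which gives the claim.

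(b) Symmetrization and the contraction inequality give $\mathbb E\,\Gamma(\bar\nu_E-\nu_E)\le4/\sqrt{N_E}$. McDiarmid's inequality adds at most $\sqrt{\log(2/\delta)/N_E}$ at confidence $1-\delta/2$. The sum is at most $\lambda/10$ when $C'$ is large enough. ∎

### C.2 Proof of Lemma 5.3

Let $D_k=J(\pi_E;r_k)-J(\pi_k;r_k)$. By (3.2) and Hoeffding's lemma, for every state $s$,
$$
\mathrm{KL}(\pi_E^s\|\pi_{k+1}^s)-\mathrm{KL}(\pi_E^s\|\pi_k^s)\le-\eta\langle q_k(s,\cdot),\pi_E^s-\pi_k^s\rangle+\tfrac12\eta^2\|q_k\|_\infty^2 .
$$
Average over $d_E$. By Assumption 4.1 and the Cauchy-Schwarz inequality, replacing $q_k$ by $Q_{r_k}^{\pi_k}$ changes the averaged inner product by at most $C_h\varepsilon_QM_k$. Now use (2.1), $\|q_k\|_\infty\le M_k/\lambda_Q$, and $M_k\le2\bar\Phi$. The first term of $\Phi$ changes by at most
$$
-\eta D_k+\eta M_k\Big(HC_h\varepsilon_Q+\frac{\eta H\bar\Phi}{\lambda_Q^2}\Big)\le-\eta D_k+\frac{\eta\lambda M_k}{5}. \tag{C.1}
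$$
For the second term, (3.1) and $\|\hat\mu_k\|_*\le2$ give
$$
\frac{M_{k+1}-M_k}{2}\le\eta\int r_k\,\mathrm d\hat\mu_k-\eta\lambda M_k+\tfrac92\eta^2M_k .
$$
We have $\Gamma(\hat\mu_k-(\nu_E-\nu_k))\le\zeta_0+4\varsigma+\lambda/10\le\lambda/5$ and $9\eta/2\le\lambda/10$. Hence
$$
\frac{M_{k+1}-M_k}{2}\le\eta D_k-\frac{7\eta\lambda M_k}{10}. \tag{C.2}
$$
Adding (C.1) and (C.2) cancels $D_k$ and proves the lemma. ∎

## D Proofs of Further Results

### D.1 Proof of Theorem 4.5

**Well-posedness.** Every measure of the form $\mu=\mathsf S\nu_E-\mathsf S\nu_\pi$ is $(4\sqrt d/\varsigma)$-regular and satisfies $\|\mu\|_1\le2$. By Lemma A.1(a), the field $w\mapsto\|w\|g_\mu(w)$ is Lipschitz, uniformly over these measures. Replacing $\mu$ by $\mu'$ changes it by at most $\|w\|\|\mu-\mu'\|_1$. Applying (2.2) with initial distribution $P(\cdot\,|\,s,a)$ also gives
$$
\|Q_r^{\pi_f}-Q_{r'}^{\pi_{f'}}\|_\infty\le\|r-r'\|_\infty+H\|r\|_\infty\|f-f'\|_\infty .
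$$
Thus (4.3) is a differential equation on pairs $(f,w)$ of bounded measurable functions, and its right-hand side is Lipschitz on bounded sets. The bounds $\|w_t\|\le e^{2t}$ and $\|f_t\|_\infty\le\beta e^{4t}$ exclude blow-up. There is therefore a unique global solution for every $\chi$.

Given two initial laws, couple their neurons optimally. The same estimates and Grönwall's inequality give $\|f_t-f'_t\|_\infty\le C_t\,\mathcal W_1(\chi,\chi')$, where $\mathcal W_1$ is the Wasserstein distance and $C_t$ does not depend on the laws. Empirical measures converge almost surely in $\mathcal W_1$. By (2.2), the finite-width claim then follows from the claim for $\chi$.

**Convergence.** Let $M_t=\int\|w_t\|^2\,\mathrm d\chi$. By (2.1) and (3.1),
$$
\frac{\mathrm d}{\mathrm dt}\Big(\frac H\beta\,\mathbb E_{d_E}\mathrm{KL}(\pi_E^s\|\pi_t^s)+\frac{M_t}2\Big)=\int r_t\,\mathrm d\big(\mu_t-\nu_E+\nu_{\pi_t}\big)-\lambda M_t\le-(\lambda-4\varsigma)M_t .
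$$
Hence $\int_0^\infty M_t\,\mathrm dt<\infty$. Since $\|\partial_tf_t\|_\infty\le\beta M_t$, the functions $f_t$ converge uniformly. By (2.2),
$$
\|\mu_{t'}-\mu_t\|_1\le H\beta\int_t^{t'}M_s\,\mathrm ds\qquad(t\le t'\le\infty). \tag{D.1}
$$

**Optimality.** Suppose that $\iota G_{\mu_\infty}(v^*)=\lambda+3c$ for some sign $\iota$, unit vector $v^*$, and $c>0$. Choose $t_0$ with $H\beta\int_{t_0}^\infty M_t\,\mathrm dt\le c$. For a neuron of sign $\iota$, the direction $v_t=w_t/\|w_t\|$ satisfies
$$
\partial_tv_t=\iota(I-v_tv_t^\top)g_{\mu_t}(v_t),\qquad \partial_t\log\|w_t\|=\iota G_{\mu_t}(v_t)-\lambda .
$$
The first equation is gradient ascent on the sphere. Together with (D.1), it gives $\frac{\mathrm d}{\mathrm dt}\,\iota G_{\mu_t}(v_t)\ge-H\beta M_t$ almost everywhere.

Consider the open set $\{v:\iota G_{\mu_{t_0}}(v)>\lambda+c\}$, which contains $v^*$. A neuron of sign $\iota$ whose direction lies in this set at time $t_0$ has $\iota G_{\mu_t}(v_t)\ge\lambda$ for all $t\ge t_0$. Its norm therefore never decreases again.

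The map $v_0\mapsto v_{t_0}$ is a homeomorphism of the sphere, and $\chi$ has full support. Such neurons thus have positive measure, so $\inf_{t\ge t_0}M_t>0$. This contradicts the integrability of $M_t$. We conclude that $\Gamma(\mu_\infty)\le\lambda$, and hence $\mathbb D(\pi_\infty)\le\lambda+4\varsigma$. ∎

### D.2 Proof of Theorem 4.6

**Construction.** Let $\gamma=0$ and $\mathcal A=\{0,1\}$, and let the state be $y\sim N(0,I_d)$. Set
$$
\bar y=\frac{y}{\max\{\|y\|,2\sqrt d\}},\qquad x(y,0)=0,\qquad x(y,1)=\frac{(\bar y,1)}{\sqrt2}.
$$
With $\omega=\sqrt{8\pi d}$ and $c_0=e^{-\pi/16}$, define
$$
\varphi_v(y)=\cos(\omega v^\top y),\qquad \pi_v(1\,|\,y)=\frac{1+c_0\varphi_v(y)}2 .
$$
Here $Q_r^\pi=r$ and $d_\pi=d_E$. With uniformly sampled critic actions, the assumptions hold with the stated constants.

We first show that, for small enough $c$ and large $d$,
$$
\mathbb D(\pi)\le cd^{-2}\quad\Longrightarrow\quad \mathbb E\big[\pi(1\,|\,y)\varphi_v(y)\big]\ge1/10 . \tag{D.2}
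$$
Put $\omega'=2\sqrt d\,\omega=O(d)$. For $|z|\le1$, Taylor's formula gives
$$
\cos(\omega'z)=\cos\omega'+\omega'\sin(\omega')\,\sigma(z+1)-\omega'^2\int_{-1}^1\cos(\omega'u)\,\sigma(z-u)\,\mathrm du .
$$
The last coordinate of $x(y,1)$ supplies constants and biases. Hence $(y,a)\mapsto a\cos(\omega'v^\top\bar y)$ is a mixture of unit neurons of total weight $O(d^2)$. Its expectations under $\pi$ and $\pi_v$ therefore differ by $O(d^2)\,\mathbb D(\pi)$.

This function equals $a\varphi_v(y)$ outside an event of probability $e^{-\Omega(d)}$. Finally, $\mathbb E[\pi_v(1\,|\,y)\varphi_v(y)]\to c_0/4>1/5$ as $d\to\infty$. This proves (D.2).

**Part (a).** For the uniform policy, the expectation in (D.2) is $e^{-\omega^2/2}/2$. So $\mathbb D>cd^{-2}$ for every $v$.

Let $\phi$ be the feature map of $\mathcal K$. The squared kernel distance is
$$
\frac{c_0^2}{4}\Big\|\mathbb E\big[\varphi_v(y)\big(\phi(x(y,1))-\phi(0)\big)\big]\Big\|^2 .
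$$
Expand the square using an independent copy $y'$, and average over uniform $v$. By the Cauchy-Schwarz inequality, the result is at most
$$
\Big(\mathbb E_{y,y'}\big(\mathbb E_v\,\varphi_v(y)\varphi_v(y')\big)^2\Big)^{1/2}=\Big(\mathbb E_{v,v'}\big(\mathbb E_y\,\varphi_v(y)\varphi_{v'}(y)\big)^2\Big)^{1/2}.
$$
We have
$$
\mathbb E_y\,\varphi_v\varphi_{v'}=\tfrac12\big(e^{-\omega^2\|v-v'\|^2/2}+e^{-\omega^2\|v+v'\|^2/2}\big).
$$
This is at most $e^{-\omega^2/2}$ unless $|v^\top v'|>1/2$, an event of probability at most $2e^{-d/8}$. The average squared distance is thus $e^{-\Omega(d)}$. Some $v$ attains at most the average, which proves (a) after decreasing $c$ if necessary.

**Part (b).** We use the following theorem of Bruna et al. (2021). Let $y_0\in\mathbb R^d$ have density $e^{-\pi\|y_0\|^2}$, and let $e_0\in\mathbb R$ be independent with density proportional to $e^{-\pi e_0^2/\beta_0^2}$. The continuous LWE problem is to distinguish two sources of independent samples $(y_0,z)$:

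- In the *planted* case, $z=\gamma_0v^\top y_0+e_0\bmod1$ for a hidden uniform unit vector $v$.
- In the *null* case, $z$ is uniform on $[0,1)$ and independent of $y_0$.

Suppose that $\beta_0\in(0,1)$, $\gamma_0\ge2\sqrt d$, and $\gamma_0/\beta_0\le\mathrm{poly}(d)$. Their theorem states that an efficient distinguisher yields a polynomial-time quantum algorithm for GapSVP within polynomial factors.

Take $\gamma_0=2\sqrt d$ and $\beta_0=1/4$. Convert each sample into a demonstration by setting $y=\sqrt{2\pi}\,y_0$ and choosing $a=1$ with probability $(1+\cos2\pi z)/2$. In the planted case, $\mathbb E[\cos2\pi z\,|\,y]=c_0\varphi_v(y)$, so these are exactly demonstrations of $\pi_v$. The environment can be simulated without knowing $v$.

Run the supposed algorithm, enforcing its time bounds, and let $\pi$ be its output. On fresh samples, draw $a\sim\pi(\cdot\,|\,y)$ and estimate $\mathbb E[a\cos2\pi z]$. In the null case this expectation is zero. In the planted case, (D.2) shows that it is at least $c_0/10$ with probability at least $2/3$. A constant number of fresh samples therefore distinguishes the two cases with constant advantage. ∎
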